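\documentclass[11pt, oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A Note on the Query Complexity of Optimizing the Ratio of Monotone Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of queries needed to minimize (or maximize), within a factor $\rho$, the ratio of two monotone supermodular functions on $n$ elements with values in $[1,D]$. Our bounds are tight up to a constant factor when $D-1\geq(\rho-1)n$, and up to constants in the exponent and a polynomial factor otherwise. If the values are unrestricted, exhaustive search is optimal for every $\rho$. One of our algorithms also approximates monotone submodular functions everywhere within the optimal factor $O(\sqrt{n/\log n})$.
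\end{abstract}

Let $E$ be a set of $n$ elements. We call $f:2^{E}\rightarrow\mathbb{R}$ \emph{supermodular} if its marginals $f(S+x)-f(S)$, $x\notin S$, are non-decreasing in $S$, or equivalently if
\begin{align}\label{eq:local}
f(S+x)+f(S+x')\leq f(S)+f(S+x+x')\qquad\text{for all distinct }x,x'\notin S.
\end{align}
We study the following problem, which goes back to~\cite{bai}. An \emph{instance} is a pair of positive supermodular functions $f,g$ that are monotone in the same, given, direction. A query at $S$ returns $f(S)$ and $g(S)$. The goal is a set at which $h=f/g$ is within a factor $\rho>1$ of its minimum (or maximum).

Li~\cite{li} proved that polynomially many queries give no bounded $\rho$. One of the constructions there hides a set of size $\lfloor n/2\rfloor$, so the argument yields a lower bound of order $2^{n}/\sqrt{n}$, using exponentially large values. We know of no stronger bound for this problem. Below we find the exact bound for unrestricted values, and the trade-off between the number of queries, the factor $\rho$ and the range of the values.

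For $D>1$, let $Q=Q(n,\rho,D)$ be the least worst-case number of queries of a randomized algorithm that finds a $\rho$-approximate solution with probability at least $2/3$ on every instance with values in $[1,D]$. Put
\begin{align*}
\varepsilon=\rho-1,\qquad \delta=\frac{\rho-1}{D-1},\qquad L=\frac{D-1}{n},\qquad
k=\frac{\ln(1+L/\sqrt{\varepsilon})}{\ln(1+\sqrt{\varepsilon})},
\end{align*}
so that $k\geq1$ exactly when $\delta\leq 1/n$. The case $\delta\geq 1$ needs no queries, because the empty set is always a $D$-approximate solution. The next theorem covers all other cases. Throughout, $n$ exceeds an absolute constant, all implied constants are absolute, and $\rho$ and $D$ may depend on $n$.

\begin{theorem}\label{thm:main}
The following hold for minimization and maximization, and for non-decreasing and non-increasing instances.
\begin{enumerate}
\item[(i)] If the values are unrestricted, then for every $\rho$ a deterministic algorithm needs all $2^{n}$ queries, and a randomized algorithm with $q$ queries succeeds with probability at most $(q+1)/2^{n}$ on some instance.
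\item[(ii)] If $\delta\leq 1/n$, then $Q=\Theta\big(2^{n}\min\{1,k/\sqrt{n}\}\big)$.
\item[(iii)] If $1/n\leq\delta\leq 1/2$, then $Q=2^{\,n-\Theta(n\delta\ln(1/\delta))}$.
\item[(iv)] If $1/2\leq\delta<1$, then $\frac15 e^{(1-\delta)^{2}n/16}-1\leq Q\leq n^{O(1)}e^{O((1-\delta)^{2}n)}$.
\end{enumerate}
The upper bounds in (ii) and (iii) are attained by deterministic algorithms.
\end{theorem}

For example, a $2$-approximation takes $\Theta(2^{n}/\sqrt n)$ queries when $D=n+1$, it takes $\Theta(2^{n}\log n/\sqrt n)$ queries when $D=n^{2}$, and it takes $\Theta(2^{n})$ queries exactly when $\log D=\Omega(\sqrt n)$. Polynomially many queries suffice if and only if
\begin{align*}
\rho\geq D-O\Big((D-1)\sqrt{\log n/n}\Big).
\end{align*}
We do not determine the constants in the exponents of (iii) and (iv). Part (i) is elementary, and most of the work lies in the algorithms. The algorithm for (iv) also closes the gap between the bounds $O(\sqrt n\log n)$ of~\cite{goemans,cohavi} and $\Omega(\sqrt{n/\log n})$ of~\cite{svitkina} for approximating a monotone submodular function everywhere; see Corollary~\ref{cor:sub}.

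\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging $f$ and $g$ turns maximization into minimization. The substitution $S\mapsto E\setminus S$ preserves supermodularity and reverses monotonicity. So we treat only minimization with $f$ and $g$ non-decreasing. We write $\sigma=\sqrt{\varepsilon}$, so that
\begin{align}\label{eq:k}
(1+\sigma)^{k}=1+L/\sigma .
\end{align}
We begin with the lower bounds. They use the standard hidden set argument, as in~\cite[Lemma~2.1]{svitkina}.

\begin{claim}\label{cl:hide}
Let $(f,f)$ and $(f,g_{R})$, $R\in\mathcal{R}$, be instances with $g_{R}(R)>\rho f(R)$. Suppose that for each $S$, at most a fraction $p$ of the sets $R\in\mathcal R$ have $g_{R}(S)\neq f(S)$. Then an algorithm with $q$ queries succeeds with probability at most $(q+1)p$ on some $(f,g_R)$. If all values lie in $[1,D]$, it follows that $Q\geq \frac{2}{3p}-1$.
\end{claim}
\begin{claimproof}
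Fix the random bits and run the algorithm on $(f,f)$. For all but a fraction $(q+1)p$ of the sets $R$, the function $g_{R}$ agrees with $f$ on the queries and on the output. For these $R$ the run on $(f,g_{R})$ is the same. Its output has ratio $1$, while $R$ has ratio less than $1/\rho$. Now average over the random bits.
\end{claimproof}

\step{When the values are unrestricted,} we absorb an arbitrary function into an exponential. The same scaling is used to obtain monotonicity in~\cite[Lemma~2.1]{loiseau}. Let $\Lambda=2\rho$, take any $\psi:2^{E}\rightarrow\{1,\Lambda,\Lambda^{2}\}$, and set
\begin{align*}
f(S)=(2\Lambda^{2})^{|S|},\qquad g(S)=\psi(S)f(S).
\end{align*}
Adding an element at least doubles each function. So both are increasing and satisfy~\eqref{eq:local}, and $h=1/\psi$. Taking $\psi=\Lambda$ at $R$ and $\psi=1$ elsewhere gives Claim~\ref{cl:hide} with $p=2^{-n}$. Against a deterministic algorithm, answer every query with $\psi=\Lambda$, and suppose that some $R$ is never queried. Put $\psi(R)=1$ if the output is $R$ and $\psi(R)=\Lambda^{2}$ if it is not, with $\psi=\Lambda$ elsewhere. The output then misses the optimum by the factor $\Lambda>\rho$. This proves (i).

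\step{When $\delta\leq1/n$,} we perturb a single set as in~\cite{li}, but allow it to lie in many layers. Let
\begin{align*}
\ell=\min\{\lfloor (k+2)/3\rfloor,\lfloor\sqrt n\rfloor\},\qquad J=\{\lceil n/2\rceil,\ldots,\lceil n/2\rceil+\ell-1\}.
\end{align*}
Starting from $\phi_{0}=1$ and $d_{-1}=0$, define
\begin{align*}
d_{j}=\begin{cases} d_{j-1}+2\varepsilon\phi_{j}& j\in J\\ d_{j-1}& j\notin J,\end{cases}
\qquad \phi_{j+1}=\phi_{j}+d_{j}.
\end{align*}
Then $f(S)=\phi_{|S|}$ is non-decreasing and supermodular. For $|R|=j\in J$, obtain $g_{R}$ from $f$ by adding $2\varepsilon\phi_{j}$ to the value at $R$, so that $g_R(R)>\rho f(R)$. Monotonicity is preserved because $d_{j}\geq2\varepsilon\phi_{j}$. Inequality~\eqref{eq:local} is preserved because, when $R$ appears on its left side, its slack for $f$ is $d_{j}-d_{j-1}=2\varepsilon\phi_{j}$.

To bound the values, let $z_{j}=\max\{\phi_{j},d_{j-1}/\sigma\}$, so that $z_{\lceil n/2\rceil}=1$. We have $d_{j}/\sigma\leq(1+2\sigma)z_{j}$ and $\phi_{j+1}\leq(1+\sigma+2\sigma^{2})z_{j}$, hence $z_{j+1}\leq(1+\sigma)^{3}z_{j}$. By~\eqref{eq:k} and $3\ell-2\leq k$, every $j$ satisfies
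\begin{align*}
d_{j}\leq 2\sigma^{2}\sum_{i=0}^{\ell-1}(1+\sigma)^{3i}\leq 2\sigma^{2}\sum_{i=0}^{3\ell-3}(1+\sigma)^{i}=2\sigma\big((1+\sigma)^{3\ell-2}-1\big)\leq 2L .
\end{align*}
Since $d_{j}=0$ for $j<\lceil n/2\rceil$, all values are at most $1+nL=D$. Each layer in $J$ has $\Omega(2^{n}/\sqrt n)$ sets, and $\ell\geq\frac14\min\{k,\sqrt n\}$. Claim~\ref{cl:hide} now gives the lower bound in (ii).

\step{When $1/n\leq\delta<1$,} we use the functions of~\cite{svitkina,goemans,li}, complemented and with other parameters. For an integer $1\leq s\leq n/2$, let $t=\lfloor\delta s\rfloor+1\leq s$. For $|R|=n-s$, set
\begin{align*}
f(S)&=1+\frac{D-1}{s}\max\{0,\,|S|-(n-s)\},\\
g_{R}(S)&=1+\frac{D-1}{s}\max\big\{0,\,\max\{t,|S\setminus R|\}-|R\setminus S|\big\}.
\end{align*}
The function $\max\{t,|S\setminus R|\}-|R\setminus S|$ is non-decreasing and supermodular, and composition with the convex non-decreasing map $\max\{0,\cdot\}$ preserves both properties. So these are instances with values in $[1,D]$. Also $f(R)=1$, and $g_{R}(R)>\rho$ because $t>\delta s$. The two functions agree at $S$ unless
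\begin{align}\label{eq:near}
|S\setminus R|\leq\delta s\quad\text{and}\quad|R\setminus S|\leq\delta s .
\end{align}

For (iv), take $s=\lfloor(1-\delta)n/16\rfloor$; if $s=0$ the bound is trivial. By~\eqref{eq:near}, the set $E\setminus S$ must have at most $2s$ elements, and must contain at least $j=\lceil(1-\delta)s\rceil$ elements of the uniformly random $s$-set $E\setminus R$. So we may take
\begin{align}\label{eq:p}
p\leq\binom{s}{j}\Big(\frac{2s}{n}\Big)^{j}\leq\Big(\frac{2es^{2}}{jn}\Big)^{j}\leq\Big(\frac{e}{8}\Big)^{j}\leq e^{-j}\leq e^{1-(1-\delta)^{2}n/16}.
\end{align}
This gives the lower bound in (iv). It holds for every $\delta<1$, and in particular $Q\geq1$ when $\delta\leq1/2$.

For (iii), take $s=\lfloor n/2\rfloor$. By~\eqref{eq:near}, $R$ must differ from $S$ in at most $\delta n$ elements, which leaves at most $(e/\delta)^{\delta n}$ choices. Hence
\begin{align*}
Q\geq\frac{Q+1}{2}\geq\frac{2^{n}}{3(n+1)}\Big(\frac{\delta}{e}\Big)^{\delta n}.
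\end{align*}
In the range of (iii) we have $\ln(e/\delta)=\Theta(\ln(1/\delta))$ and $n\delta\ln(e/\delta)\geq\ln(en)$, so this is the required bound.

\step{We turn to the algorithms.} Those for (ii) and (iii) first cut $2^{E}$ into intervals $[A,B]=\{S:A\subseteq S\subseteq B\}$ on which $f$ has small marginals. This is a fixed-depth version of the decompositions in~\cite{gupta,feldman}.

Let $m=\lfloor n/6\rfloor$. Starting from $[\emptyset,E]$, split each interval $[A,B]$ into $[A+x,B]$ and $[A,B-x]$, where $x\in B\setminus A$ maximizes $f(B)-f(B-x)$. Call the second branch a \emph{deletion}. Stop at depth $n-3m$, which lies between $n/2$ and $n/2+3$, so that each leaf has $8^{m}$ sets. A leaf is \emph{good} if its path has at least $n/8$ deletions. By Hoeffding's inequality, at most a fraction $e^{-n/16}$ of the leaves are not good, and we query every set in those leaves. The cost so far is at most
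\begin{align}\label{eq:overhead}
(n+1)2^{n/2+3}+2^{n}e^{-n/16}=O(2^{n}e^{-n/16}).
\end{align}
In a good leaf $[A,B]$ we have
\begin{align}\label{eq:lip}
f(S+x)-f(S)\leq 8L\qquad\text{for all }S\in[A,B],\ x\in B\setminus S.
\end{align}
Indeed, at each ancestor $[A',B']$ this marginal is at most $f(B')-f(B'-x)$, and $x$ was a candidate there. So the marginal is at most the drop in the value of the top set at each deletion on the path. These drops sum to $f(E)-f(B)\leq nL$.

\step{When $\delta\leq1/n$,} we compute a function $\hat f$ with
\begin{align}\label{eq:approx}
\hat f(S)\leq f(S)\leq\sqrt{\rho}\,\hat f(S)\qquad\text{for every }S\subseteq E,
\end{align}
and in the same way a function $\hat g$ for $g$. Any minimizer of $\hat f/\hat g$ is then a $\rho$-approximate solution. By~\eqref{eq:overhead} and the trivial bound $2^{n}$, it is enough to achieve~\eqref{eq:approx} on one good leaf with $O(8^{m}k/\sqrt n)$ queries.

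We use Hansel's lemma~\cite{hansel}. It states that the subsets of an $m$-set can be partitioned into $W=\binom{m}{\lfloor m/2\rfloor}=O(2^{m}/\sqrt n)$ chains, each growing by one element at a time, with the following property: if $Y\subset Y'\subset Y''$ are consecutive in a chain, then the other set strictly between $Y$ and $Y''$ lies in a shorter chain. Hansel used these chains to learn monotone Boolean functions, and we need a variant of that method. Call a coloring $c$ of the subsets \emph{convex} if $Y\subseteq Y'\subseteq Y''$ and $c(Y)=c(Y'')$ imply $c(Y')=c(Y)$.

\begin{claim}\label{cl:color}
A convex coloring $c$ can be determined completely from at most $4\sum_{\mathcal{C}}|c(\mathcal{C})|$ evaluations, where $|c(\mathcal{C})|$ is the number of colors on the chain $\mathcal{C}$.
\end{claim}
\begin{claimproof}
Process the chains from shortest to longest. On a chain $Y_{1}\subset\cdots\subset Y_{r}$, let $T_{j}$ be the other set between $Y_{j-1}$ and $Y_{j+1}$. Its color is already known. Evaluate the first two and the last two members of the chain. For $3\leq j\leq r-2$ we have
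\begin{align*}
Y_{j-2}\subset T_{j-1}\subset Y_{j}\subset T_{j+1}\subset Y_{j+2}.
\end{align*}
If $c(T_{j-1})=c(T_{j+1})$, this is also the color of $Y_{j}$. Otherwise evaluate $c(Y_{j})$, and note that then $c(Y_{j-2})\neq c(Y_{j+2})$. The color changes $|c(\mathcal{C})|-1$ times along the chain, and each change accounts for at most four such $j$.
\end{claimproof}

Fix a good leaf $[A,B]$. Split $B\setminus A$ into three $m$-sets $E_{1},E_{2},E_{3}$, and take Hansel's chains in each. For $X\subseteq E_{1}\cup E_{2}$, the sets $X\cap E_{1}$ and $X\cap E_{2}$ lie in a pair of chains, at positions $a$ and $b$ counted from $0$. Let $I$ be the least integer with $4^{I}\geq\sqrt n$. The \emph{level} of $X$ is the largest $i\leq I$ such that $2^{i}$ divides both $a$ and $b$. Since $W=O(2^{m-i})$ for $i\leq I$, the number of sets of level $i$ is at most
\begin{align}\label{eq:level}
(2^{m-i}+W)^{2}=O(4^{m-i}).
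\end{align}
We query $A\cup X\cup Y$ for all $X$ of level $I$ and all $Y\subseteq E_{3}$, and set $\hat f=f$ there. This takes $O(8^{m}/\sqrt n)$ queries.

If $X$ has level $i<I$, its \emph{parent} $X^{-}\subset X$ is obtained, in the same pair of chains, by rounding $a$ and $b$ down to multiples of $2^{i+1}$. The parent has a higher level, and $|X\setminus X^{-}|\leq2^{i+1}$. For $Y\subseteq E_{3}$ define
\begin{align*}
v_{X}(Y)=f(A\cup X^{-}\cup Y),\qquad u_{X}(Y)=f(A\cup X\cup Y)-v_{X}(Y).
\end{align*}
Two queries give both values. Both are non-decreasing in $Y$, the second by supermodularity. Moreover $v_{X}\geq1$, and $0\leq u_{X}\leq U_{i}:=2^{i+4}L$ by~\eqref{eq:lip}. For each $X$ we use Claim~\ref{cl:color} to learn a convex coloring of $2^{E_3}$ that determines an estimate $\hat u_{X}$ with $0\leq\hat u_{X}\leq u_{X}$. We then set, recursively,
\begin{align*}
\hat f(A\cup X\cup Y)=\hat f(A\cup X^{-}\cup Y)+\hat u_{X}(Y).
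\end{align*}
Thus $1\leq\hat f\leq f$. In what follows, $u,v,\hat u$ stand for $u_X(Y),v_X(Y),\hat u_X(Y)$.

Suppose first that $\rho\geq16$, and let $\beta=\sqrt\rho/2\geq2$. Put $\hat u=0$ if $u<2^{-i}$, and $\hat u=\beta^{\lfloor\log_{\beta}u\rfloor}$ otherwise. The color is $\hat u$ itself, which is monotone in $Y$ and hence convex. Summing $u\leq\beta\hat u+2^{-i}$ along the sequence of parents gives $f\leq\beta\hat f+2\leq\sqrt\rho\,\hat f$. Since $L\geq\sigma^{2}$ and $1+\sigma\leq1+2\beta\leq\beta^{3}$, equation~\eqref{eq:k} gives $L\leq(1+L/\sigma)^{2}\leq\beta^{6k}$. So there are $O((i+1)k)$ colors. By~\eqref{eq:level} the total cost is $\sum_{i}O(4^{m-i}W(i+1)k)=O(8^{m}k/\sqrt n)$.

Suppose now that $\rho<16$. Let $\eta_{i}=2^{-i/2}\varepsilon/80$ and $\lambda_{i}=2^{i+4}\sigma\geq\eta_{i}$. If $\eta_{i}v\geq U_{i}$, give $Y$ a special color and put $\hat u=0$. Otherwise give $Y$ the color $(j,j')$ and put $\hat u=\eta_{i}2^{j}j'$, where
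\begin{align*}
j=\lfloor\log_{2}v\rfloor,\qquad j'=\Big\lfloor\frac{u}{\eta_{i}2^{j}}\Big\rfloor .
\end{align*}
This coloring is convex because $u$ and $v$ are monotone. In both cases $u-\hat u\leq\eta_{i}v$. Summing along the sequence of parents gives
\begin{align*}
f-\hat f\leq f\sum_{i\geq0}\eta_{i}\leq\frac{\varepsilon}{20}f\leq\frac{\varepsilon}{\rho+\sqrt\rho}f=\Big(1-\frac{1}{\sqrt\rho}\Big)f,
\end{align*}
which is~\eqref{eq:approx}. To count the colors, call a pair $(X,Y)$ \emph{steep} if $u>\lambda_{i}v$. We show that the pairs that are not steep use few colors, and that there are few steep pairs.

If a pair is not steep and has color $(j,j')$, then $j'\leq\min\{2\lambda_{i},2^{-j}U_{i}\}/\eta_{i}$. This bound is at least $1$, since $\lambda_{i}\geq\eta_{i}$ and $\eta_{i}2^{j}<U_{i}$. So the number of possible $j'$ is at most twice the bound. As $U_{i}/\lambda_{i}=L/\sigma$, such pairs use at most
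\begin{align}\label{eq:flat}
1+\frac{4\lambda_{i}}{\eta_{i}}\sum_{j\geq0}\min\Big\{1,\frac{L}{2^{j}\sigma}\Big\}
=1+O\Big(\frac{2^{3i/2}}{\sigma}\ln\Big(1+\frac{L}{\sigma}\Big)\Big)=O(2^{3i/2}k)
\end{align}
colors. The last step uses $\ln(1+L/\sigma)=k\ln(1+\sigma)\leq k\sigma$.

To count the steep pairs, group the sets $X$ of level $i$ into \emph{diagonals}. Two sets are on the same diagonal if they have the same pair of chains, the same residues of $(a,b)$ modulo $2^{i+1}$, and the same value of $a-b$. A pair of chains with $r$ and $r'$ members has at most $3((r+r')/2^{i}+1)$ diagonals, so there are $O(2^{m-i}W)$ diagonals in all. Each diagonal is ordered by inclusion, and if $X$ precedes $Z$ on it then $X\subseteq Z^{-}$. If in addition $(X,Y)$ is steep, then
\begin{align*}
v_{Z}(Y)\geq v_{X}(Y)+u_{X}(Y)>(1+\sigma)v_{X}(Y).
\end{align*}
Every steep pair has $1\leq v<U_{i}/\lambda_{i}<(1+\sigma)^{k}$. So for fixed $Y$ a diagonal has at most $k+1$ steep pairs, and level $i$ has $O(2^{m}\cdot2^{m-i}Wk)$ steep pairs in total.

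Each steep pair adds at most one color to one chain for one $X$. By Claim~\ref{cl:color}, \eqref{eq:level} and~\eqref{eq:flat}, the total cost is
\begin{align*}
\sum_{i\geq0}O\big(4^{m-i}W2^{3i/2}k+4^{m}2^{-i}Wk\big)=O(8^{m}k/\sqrt n).
\end{align*}
This proves (ii).

\step{When $1/n\leq\delta\leq1/2$,} note that an algorithm for a smaller $\rho$ is still valid. If $\delta<8/n$, we use the algorithm for $\delta=1/n$, which has $k=1$ and makes $O(2^{n}/\sqrt n)$ queries. If $\delta>1/50$, we use the algorithm for $\delta=1/50$. Both changes affect only the constant in the exponent of (iii), so assume $8/n\leq\delta\leq1/50$. We look for a slightly larger superset of the optimum, as in the approximate exhaustive search of~\cite{esmer}, using an asymmetric covering code~\cite{cooper}.

Let $r=\lfloor\delta n/8\rfloor\geq\delta n/16$ and $b=\lceil3/\delta\rceil\geq150$, so that $rb\leq3m$. Select each subset of a $b$-set independently with probability $\pi=(2\ln b)/b$. Then add every subset $T$ for which no $T+x$ with $x\notin T$ was selected. The expected density of the resulting family is at most
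\begin{align*}
\pi+(1-\pi/2)^{b}\leq(1+2\ln b)/b\leq b^{-1/2}.
\end{align*}
Fix a family $\mathcal{F}$ obtained in this way with density at most $b^{-1/2}$. Every subset of the $b$-set becomes a member of $\mathcal{F}$ after adding at most one element.

In each good leaf $[A,B]$, choose $r$ disjoint $b$-subsets of $B\setminus A$, and query the sets of the leaf whose intersection with each of them lies in its copy of $\mathcal{F}$. Return the best set queried. An optimal set $R$ in a leaf that is not good has been queried already. If its leaf is good, some queried $S\supseteq R$ in that leaf has $|S\setminus R|\leq r$. Then $g(S)\geq g(R)$, and by~\eqref{eq:lip}
\begin{align*}
f(S)\leq f(R)+8Lr\leq f(R)+\varepsilon\leq\rho f(R).
\end{align*}
The number of queries is at most $2^{n}b^{-r/2}+O(2^{n}e^{-n/16})=O(2^{n}(\delta/e)^{\delta n/32})$. This proves (iii).

\step{When $1/2\leq\delta<1$,} we replace $f$ by a random modular upper bound. Let $P$ be non-decreasing and submodular (that is, $-P$ is supermodular), with $P(\emptyset)=0$. Call $w\in\mathbb{R}_{\geq0}^{E}$ a \emph{minorant} of $P$ if $w(T):=\sum_{x\in T}w_{x}\leq P(T)$ for all $T$. We use two classical facts. First, the successive marginals of $P$ along any ordering of a set $K$ form a minorant $y$, supported on $K$, with $y(K)=P(K)$~\cite{edmonds}; we call it a \emph{greedy vector} of $K$. Second, a submodular function can be minimized in strongly polynomial time from value queries~\cite{iwata}. In particular, we can test whether $w$ is a minorant.

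As in~\cite{svitkina}, the next claim relies on the chance that a random sample has an unusually large overlap with an unknown set.

\begin{claim}\label{cl:sample}
For $4/\sqrt n\leq\theta\leq1$, one can sample in polynomial time a minorant $w$ of $P$ such that, for every $K\subseteq E$,
\begin{align*}
\Pr\big[w(K)\geq\theta P(K)/144\big]\geq n^{-O(1)}e^{-8\theta^{2}n}.
\end{align*}
\end{claim}
\begin{claimproof}
With probability $1/2$, return a greedy vector of a set chosen uniformly among all sets of size at most $\theta^{3}n$. Otherwise choose uniformly a number $\kappa\in\{1,\ldots,n\}$, an element $x_{0}$, and an integer $i$ with $1\leq2^{i}\leq36n^{2}$, and let $\tau=2^{-i}P(\{x_{0}\})$. Start from $w=0$ and perform $\kappa$ rounds. In each round draw $x\in E$ uniformly, and increase $w_{x}$ by $\tau$ if the result is still a minorant. Return $w$.

Fix $K$ with $P(K)>0$ and a greedy vector $y$ of $K$. Name the elements $1,\ldots,n$ so that $y_{1}\geq\cdots\geq y_{n}$. Consider any $\kappa$ with
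\begin{align}\label{eq:heavy}
y_{\kappa}\geq P(K)/(6n^{2}).
\end{align}
Then $\{1,\ldots,\kappa\}\subseteq K$ and $y_{\kappa}\leq P(\{\kappa\})\leq6n^{2}y_{\kappa}$. So with probability $n^{-O(1)}$ the procedure chooses this $\kappa$ together with a step $\tau\in(y_{\kappa}/6,y_{\kappa}/3]$. Condition on such a choice, and call a round a \emph{hit} if it increases one of $w_{1},\ldots,w_{\kappa}$.

At the start of a round, let $Z$ be the set of elements $x\leq\kappa$ for which $w_{x}$ cannot be increased. Each $x\in Z$ lies in a set $T_{x}$ with $P(T_{x})-w(T_{x})<\tau$. The function $P-w$ is non-negative and submodular, hence subadditive. For $T=\bigcup_{x\in Z}T_{x}$ we get
\begin{align*}
3\tau|Z|\leq y(Z)\leq P(T)\leq w(T)+\tau|Z|\leq\tau\kappa+\tau|Z|.
\end{align*}
Thus $|Z|\leq\kappa/2$. Each round is therefore a hit with probability at least $\kappa/(2n)$, whatever happened in earlier rounds.

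Let $N=\theta n$. One of the index ranges $(0,\theta^{3}n]$, $(\theta^{3}n,N]$ and $(N,n]$ has $y$-weight at least $P(K)/3$.

Suppose it is the first range. Its elements that lie in $K$ form a set $K_{0}$ with $P(K_{0})\geq P(K)/3$. There are at most $(e/\theta^{3})^{\theta^{3}n}\leq e^{3\theta^{2}n}$ sets of size at most $\theta^{3}n$. So the procedure returns a greedy vector of $K_{0}$ with probability at least $\frac12e^{-3\theta^{2}n}$.

Suppose it is the second range. Since $\sum_{\kappa\leq N}\kappa^{-1/2}\leq2\sqrt N$, some $\kappa$ in this range has $y_{\kappa}\geq P(K)/(6\sqrt{N\kappa})$, and so satisfies~\eqref{eq:heavy}. Put
\begin{align*}
\xi=\kappa/N\leq1,\qquad j_{0}=\theta\sqrt{N\kappa}=\theta^{2}n\sqrt\xi,\qquad j=\lceil j_{0}\rceil .
\end{align*}
Then $j$ hits give $w(K)\geq j\tau\geq\theta P(K)/36$. We have $j\leq\kappa$ because $\kappa>\theta^{3}n$, and also $\kappa^{2}/n=\xi^{3/2}j_{0}\leq j$. Split the rounds into $j$ consecutive groups of at least $\kappa/(2j)$ rounds. Given the earlier groups, each group contains a hit with probability at least $1-e^{-\kappa^{2}/(4jn)}\geq\kappa^{2}/(8jn)$. If $j=1$, this is at least $1/(8n)$. Otherwise $j\leq2j_{0}$, and all groups contain a hit with probability at least
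\begin{align*}
\Big(\frac{\xi^{3/2}}{16}\Big)^{2j_{0}}=\exp\Big(-\theta^{2}n\big(2\sqrt\xi\ln16+3\sqrt\xi\ln(1/\xi)\big)\Big)\geq e^{-8\theta^{2}n},
\end{align*}
where we used $\sqrt\xi\ln(1/\xi)\leq2/e$.

Suppose it is the third range. Since $\sum_{\kappa>N}\kappa^{-2}\leq2/N$, some $\kappa>N$ has $y_{\kappa}\geq NP(K)/(6\kappa^{2})$, and so satisfies~\eqref{eq:heavy}. The number of hits stochastically dominates a binomial variable of mean $\kappa^{2}/(2n)\geq8$. By Chebyshev's inequality it is at least $\kappa^{2}/(4n)$ with probability at least $1/2$. In that event $w(K)\geq\tau\kappa^{2}/(4n)\geq\theta P(K)/144$.
\end{claimproof}

It is well known that a ratio with a modular denominator can be maximized by Dinkelbach's iteration~\cite{dinkelbach}; see~\cite{harb}. We include the argument in the form we need.

\begin{claim}\label{cl:modular}
Let $G$ be supermodular, and let $F$ be a positive constant plus a modular function with non-negative weights. Then $G/F$ can be maximized with at most $n+1$ submodular minimizations.
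\end{claim}
\begin{claimproof}
Let $\gamma^{*}$ be the maximum. We maintain a set $S$, initially $E$, that contains an optimal set $R$. Put $\gamma=G(S)/F(S)$ and $\psi=G-\gamma F$, and let $S'$ maximize the supermodular function $\psi$ over the subsets of $S$. If $\psi(S')=0$, then $\psi(R)\leq0$ and $S$ is optimal. Otherwise $S'\subsetneq S$. From $\psi(R\cup S')\leq\psi(S')$ and supermodularity we get $\psi(R\cap S')\geq\psi(R)$. Hence
\begin{align*}
(G-\gamma^{*}F)(R\cap S')=\psi(R\cap S')-(\gamma^{*}-\gamma)F(R\cap S')\geq\psi(R)-(\gamma^{*}-\gamma)F(R)=0 .
\end{align*}
So $R\cap S'$ is optimal, and we continue with $S'$.
\end{claimproof}

If $1-\delta>1/144$, exhaustive search gives the upper bound in (iv). Otherwise apply Claim~\ref{cl:sample} with
\begin{align*}
P(T)=f(E)-f(E\setminus T),\qquad\theta=\max\{144(1-\delta),4/\sqrt n\},
\end{align*}
and let $F(S)=f(E)-w(E\setminus S)\geq f(S)$. Let $R$ minimize $h$. With probability at least $n^{-O(1)}e^{-8\theta^{2}n}$ we have $w(E\setminus R)\geq(1-\delta)P(E\setminus R)$, and then
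\begin{align*}
F(R)\leq f(R)+\delta\big(f(E)-f(R)\big)\leq f(R)+\varepsilon\leq\rho f(R).
\end{align*}
In that event the maximizer $S$ of $g/F$, found by Claim~\ref{cl:modular}, satisfies
\begin{align*}
h(S)\leq \frac{F(S)}{g(S)}\leq \frac{F(R)}{g(R)}\leq\rho\, h(R).
\end{align*}
Repeating $n^{O(1)}e^{8\theta^{2}n}$ times and returning the best set proves (iv).
\end{proof}

Claims~\ref{cl:sample} and~\ref{cl:modular} also improve the factor $O(\sqrt n\log n)$ in two submodular problems: approximation everywhere~\cite{goemans,cohavi}, and the ratio problem of~\cite{bai}.

\begin{corollary}\label{cor:sub}
Let $P$ and $C$ be non-negative, non-decreasing submodular functions with $P(\emptyset)=0<P(E)$. In randomized polynomial time, and with probability at least $1-2^{-n}$, one can
\begin{enumerate}
\item[(a)] construct a maximum $\hat P$ of polynomially many modular functions such that $\hat P\leq P\leq O(\sqrt{n/\log n})\,\hat P$ on every set;
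\item[(b)] minimize $C(T)/P(T)$ over the sets with $P(T)>0$ within a factor $O(\sqrt{n/\log n})$.
\end{enumerate}
In neither problem do polynomially many queries give a factor $o(\sqrt{n/\log n})$.
\end{corollary}
\begin{proof}
Take $\theta=4\sqrt{\ln n/n}$ in Claim~\ref{cl:sample}, so that the probability there is $n^{-O(1)}$. Draw enough independent minorants, polynomially many, that for each $K$ all of them fail with probability at most $4^{-n}$. By the union bound, their maximum gives (a).

For (b), take each sampled $w$ and each $x$ with $w_{x}>0$. Minimize $C(T)/w(T)$ over the sets $T\ni x$ by applying Claim~\ref{cl:modular} to $-C(\cdot+x)$ and $w(\cdot+x)$ on $E-x$, and return the best set found. If $K$ is optimal, some sampled $w$ has $w(K)\geq\theta P(K)/144$, and some $x\in K$ has $w_x>0$. The set $T$ found for this pair satisfies
\begin{align*}
\frac{C(T)}{P(T)}\leq\frac{C(T)}{w(T)}\leq\frac{C(K)}{w(K)}\leq\frac{144}{\theta}\cdot\frac{C(K)}{P(K)}.
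\end{align*}

The lower bound for (a) is due to Svitkina and Fleischer~\cite{svitkina}, and their construction also gives the one for (b). For a factor $\alpha>1$, take the functions used for~\eqref{eq:p} with $1-\delta=1/\alpha$, and let $P(T)=D-f(E\setminus T)$ and $C_{R}(T)=D-g_{R}(E\setminus T)$. The ratio $C_{R}/P$ equals $(s-t)/s<1/\alpha$ at $E\setminus R$, and equals $1$ at every non-empty set where the two functions agree. By~\eqref{eq:p} and the argument of Claim~\ref{cl:hide}, at least $\frac15e^{n/(16\alpha^{2})}-1$ queries are needed. This is superpolynomial when $\alpha=o(\sqrt{n/\log n})$.
\end{proof}

\end{document}
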